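# Cryptographic Hardness of Truthful Crowdsensing Scheduling with Private Calendars and Submodular Revenue

Claude

*Autonomous unpublished manuscript*

**Abstract.** In crowdsensing scheduling, an owner with a budget buys sensing time from users who privately know their cost per time slot and the slots in which they are available. We ask whether both kinds of private information can be handled efficiently when the revenue is monotone submodular and availability is an arbitrary set of slots, or *calendar*. Assuming one-way permutations secure against polynomial-size circuits, we prove that they cannot. We construct a public, polynomial-time computable revenue function and an efficiently samplable prior, with costs in $\{1,2\}$ and no dominant user. On this prior, every polynomial-size direct mechanism that is Bayesian truthful, individually rational and budget feasible loses a factor $\Omega(H^{\gamma})$, where $H$ is the number of slots and $\gamma>0$ is a small constant. This holds even after unlimited preprocessing of the revenue function and the prior. On the same prior, a constant ratio is attainable if the costs are public, if the calendars are public, or if running time is unrestricted. For calendars that are time windows, we give a polynomial-time universally truthful online mechanism. It is constant-competitive under random arrivals when no user is worth more than $1/150$ of the optimum.

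## 1 Introduction

A crowdsensing platform has to decide whom to hire, for which time slots, and at what price. Han, Zhang and Luo [1] formulated this as the Mobile Crowdsensing Scheduling (MCS) problem. They observed that it differs from ordinary budgeted procurement because a user can misreport *when* she is available as well as *what* her time costs. For time windows of bounded length and a revenue linear in the covered time, they obtained an efficient, truthful, constant-factor offline mechanism.

Two extensions are natural. A user's free time is often scattered, so that it forms a calendar and not a window. Readings also have diminishing returns, so that the revenue is submodular, as is standard in budget-feasible mechanism design [2]. Neither extension obstructs optimization: a $(1-1/e)$-approximation is still available [3]. Neither obstructs truthfulness: Neogi, Pashkovich and Swamy [4] obtain constant-factor mechanisms in markets without a dominant seller, even for private sets of items. Their mechanisms for submodular revenue, however, need a demand oracle, which is NP-hard to implement in general.

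Can truthfulness and efficiency be had together? The setting is as favorable as one could ask. The revenue belongs to the owner, who can study it in advance. A user's preferences are linear. Paying after the work is done prevents her from selling time she does not have, so her only new way to cheat is to hide some slots.

We show that this is enough to rule out efficient mechanisms. Our contributions are the following.

- Assuming one-way permutations, we construct a fixed, explicit submodular function on which hiding slots helps against every efficient algorithm with a good approximation ratio (Theorem 1 and Corollary 1).
- Under the same assumption, we prove that polynomial-size Bayesian truthful, individually rational, budget-feasible mechanisms lose a factor $\Omega(H^{1/2592})$ on a known i.i.d. prior with no dominant user (Theorem 2). The bound therefore also covers truthfulness in expectation and universal truthfulness. The exponent is small, and we have not optimized it.
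- We give an online mechanism, truthful in both cost and availability, with ratio $80$ under random arrivals when no user is worth more than $1/150$ of the optimum (Theorem 3). It runs in polynomial time for windows and for public calendars, and in exponential time for arbitrary private calendars.

Thus, on our prior, any two of *private costs*, *private calendars* and *polynomial time* allow a constant ratio, while all three together force a polynomial loss.

Sec. 2 gives the model and the tools we cite. Sec. 3 builds the revenue function, Sec. 4 proves the lower bound, and Sec. 5 presents the online mechanism. Related work and conclusions follow in Secs. 6 and 7. The theorems are proved in the main text and the lemmas in the Appendix.

## 2 Modeling and Problem Formulation

### 2.1 The MCS Problem with Calendars

There are $n$ users, a set $U$ of $H$ time slots, and a budget $G$. User $i$ has a private *type* $(d_i,T_i)$, where $d_i>0$ is her cost per slot and $T_i\subseteq U$ is her calendar. A mechanism receives one bid of this form from each user, with calendars written as $H$-bit vectors. It returns a schedule $y_i$ inside each reported calendar, and payments $p_i$. The utility of user $i$ is $p_i-d_i|y_i|$ if $y_i\subseteq T_i$. As in [1], a user who cannot carry out her schedule is not paid.

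The *revenue* $R(\vec y)$ is a public monotone submodular function of the scheduled (user, slot) pairs, with $R(\emptyset)=0$, computable in polynomial time. The revenue of [1], a weighted count of the covered (task, slot) pairs, is a special case. Let

$$\mathrm{OPT}=\max\Big\{R(\vec y): y_i\subseteq T_i,\ \sum_i d_i|y_i|\le G\Big\},$$

and let $\Lambda$ be the largest revenue of a single user's whole calendar.

### 2.2 Bayesian and Universally Truthful Mechanisms

For the lower bound we ask little of a mechanism. Types are drawn independently from a known prior. *Interim* quantities are expectations over the mechanism's coins and the other users' types. We call a mechanism **admissible** if it satisfies three conditions.

1. *Bayesian truthfulness.* No type $(d,T)$ in the support of the prior increases its interim utility by bidding another type $(d',T')$ in the support with $d'\ge d$ and $T'\subseteq T$.
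2. *Individual rationality (IR).* Truthful interim utilities are nonnegative.
3. *Budget feasibility.* Every payment lies in $[0,G]$, and the expected total payment is at most $G$.

A *polynomial-size* mechanism is a family of randomized circuits of size polynomial in $n+H$. The circuits may depend in any way on $R$, $G$ and the prior. This models unlimited preprocessing.

For the upper bound we ask for more. A mechanism is *universally truthful* if truthful bidding is a dominant strategy for every outcome of its coins and every arrival order. Our mechanism also satisfies IR and the budget in every outcome.

### 2.3 The Assumption and the Cited Tools

**Assumption OWP.** There is a polynomial-time computable family of permutations of $\{0,1\}^\kappa$ that polynomial-size circuits invert only with negligible probability.

Write $X\approx X'$ if every polynomial-size circuit family distinguishes $X$ from $X'$ with advantage negligible in $\kappa$. Under OWP, for even $\kappa$ there is a one-way permutation $\pi$ of $\{0,1\}^\kappa$ with a hard-core bit $\mathrm{hc}$. We use two standard consequences [5].

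- The map $\mathrm{Lock}(\beta,x)=(\pi(x),\mathrm{hc}(x)\oplus\beta)$ is a bijection from $\{0,1\}\times\{0,1\}^\kappa$ to $\{0,1\}^{\kappa+1}$. For uniform $x$, $\mathrm{Lock}(0,x)\approx\mathrm{Lock}(1,x)$.
- For every polynomial $\ell$, the map $s\mapsto(\mathrm{hc}(s),\dots,\mathrm{hc}(\pi^{\ell-1}(s)),\pi^{\ell}(s))$ is an injective pseudorandom generator.

We also use four algorithmic results.

- Given $\nu$ distinct points of $\mathbb F^2$, all polynomials of degree less than $D$ that pass through more than $\sqrt{D\nu}$ of them can be listed in time polynomial in $\nu$, $D$ and $|\mathbb F|$ [6].
- A rational-valued submodular function can be minimized in polynomial time [7].
- For a monotone submodular function that vanishes on the empty set, the first $r$ greedy elements attain a $1-1/e$ fraction of the best value of an $r$-element set [8].
- The same fraction is attainable in polynomial time under a knapsack constraint [3].

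## 3 A Hard Revenue Function for MCS

Let $L$ be a sufficiently large multiple of $18$, and set

$$\kappa=2^L,\quad M=\kappa^{20},\quad q=\kappa^{72},\quad k=Mq,\quad t=k/\kappa,\quad H=q^2=\kappa^{144}.$$

In this section and the next, "polynomial" means polynomial in $\kappa$.

**Theorem 1.** *Assume OWP. There are a monotone submodular function $f:2^U\to[0,k]$ with $|U|=H$, and random pairs of calendars $(P_j,C_j)$ with $C_j\subseteq P_j$ for $1\le j\le L$, such that the following hold. The function is computable, and the pairs are samplable, in polynomial time. Moreover, $f(S)\le|S|$ for all $S$, $|P_j|\le\kappa k$ always, and*

*(a) $C_j\approx P_{j+1}$ for $1\le j<L$;*

*(b) always, $f(S)\le 2k/\kappa+3\kappa^{-1/12}\sqrt{k|S|}$ for every $S\subseteq P_1$;*

*(c) always, $|C_L|\le k$ and $f(C_L)\ge k/2$.*

The theorem provides a chain

$$P_1\supseteq C_1\approx P_2\supseteq C_2\approx\cdots\approx P_L\supseteq C_L .$$

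It starts at a calendar in which any $k$ slots are nearly worthless. It ends at a calendar of at most $k$ slots that is very valuable. Each link either hides slots or is invisible to an efficient mechanism.

No single calendar can contain the whole gain, because the greedy algorithm would detect it. Each $P_j$ therefore conceals only a constant-factor gain. The main difficulty is to make $C_j$ *forget* that it came from $P_j$, although $f$ is fixed and public. We build $f$ in three steps.

### 3.1 Concealing a Constant-Factor Gain

Call a function on a nonnegative integer lattice *diminishing* if it vanishes at the origin and its unit increments lie in $[0,1]$ and are nonincreasing in every coordinate.

**Lemma 1.** *There are rational-valued diminishing functions $\varphi_0,\dots,\varphi_L$ on $\mathbb Z_{\ge0}$ and $\psi_1,\dots,\psi_L$ on $\mathbb Z_{\ge0}^2$, computable in polynomial time, such that*

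*(i) $\psi_j(a,0)=\varphi_j(a)$;*

*(ii) $\psi_j(a,b)=\varphi_{j-1}(a+b)$ whenever $|a-b|\le t$;*

*(iii) $\varphi_j(a)=a$ for $a\le t$, and $\varphi_L(a)=a$ for $a\le k$;*

*(iv) $\psi_1(a,b)\le t+2\kappa^{-1/12}\sqrt{k(a+b)}$.*

Here $a$ and $b$ will measure how much is taken from the two halves of a calendar. A balanced choice sees only $\varphi_{j-1}$, while a choice inside one half sees $\varphi_j$. The halves will be specified by a codeword, which any unbalanced choice reveals.

**Lemma 2.** *There are a polynomial-time map $\mathrm{Enc}:\{0,1\}^\kappa\to\{0,1\}^M$ and a polynomial-time algorithm that, given a rational $\xi\in[-1,1]^M$, outputs a list containing every $s$ with*

$$\Big|\sum_{r=1}^M(-1)^{\mathrm{Enc}(s)_r}\xi_r\Big|>\frac{M}{2\kappa^2}.$$

### 3.2 Descriptors and Seeds

A *position* is a pair $m=(r,z)$ with $r\in[M]$ and $z=(z_0,\dots,z_L)\in\{0,1\}^{L+1}$. Let $I_{-1}$ be the set of all positions, and let $I_0$ be the set of those with $z_0=0$.

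A *descriptor* $\omega$ assigns a string $\omega_m\in\{0,1\}^{\kappa+1}$ to each position. Position $m$ is *live* in $\omega$ if $\omega_m=\mathrm{Lock}(1,x)$ for some $x$. This $x$ is unique, and we call it the *key* of $m$.

We define the *seeds* of $\omega$ recursively for $j=1,\dots,L$. Suppose $I_{j-1}\subset I_{j-2}$ are defined, and put $E_j=I_{j-2}\setminus I_{j-1}$, a set of $M2^{L+1-j}$ positions. Let $\mathrm{Gen}_j$ be the injective generator with $\kappa|E_j|$ output bits. Cut its output into $\kappa$-bit pieces, indexed by $E_j$ in lexicographic order. A string $s_j\in\{0,1\}^\kappa$ is the *$j$-th seed* if

$$\omega_m=\mathrm{Lock}\big(0,\mathrm{Gen}_j(s_j)_m\big)\quad\text{for all } m\in E_j. \tag{1}$$

By injectivity, at most one such string exists. If it does, define

$$I_j=\{(r,z)\in I_{j-1}: z_j=\mathrm{Enc}(s_j)_r\}, \tag{2}$$

so that $|I_j|=M2^{L-j}$. The *depth* of $\omega$ is the largest $j\ge0$ for which the first $j$ seeds exist.

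A seed thus has two roles. It selects the next half by (2), and it certifies by (1) that the previously discarded half is not live. In particular, **at depth $j$ every live position lies in $I_{j-1}$.**

Let $c$ be a vector with entries in $\{0,\dots,q\}$, supported on the live positions. Write $c(I)$ for its sum over $I$ and $|c|$ for its total. If $\omega$ has depth $j$, set

$$g_\omega(c)=\begin{cases}\varphi_0(|c|),& j=0,\\ \psi_j\big(c(I_j),\,c(I_{j-1}\setminus I_j)\big),& j\ge1.\end{cases} \tag{3}$$

This function is diminishing in $c$. It depends on seeds that are hard to find, yet it is easy to evaluate.

**Lemma 3.** *Given any $\omega$ and any such $c$, the value $g_\omega(c)$ can be computed in polynomial time.*

### 3.3 One Function for All Descriptors

We now place all the functions $g_\omega$ on the same $H$ slots. Set

$$D=\kappa^{23},\quad \tau=\kappa^{70},\quad N=\kappa k=\kappa^{93},\quad J=8\kappa^{23},\quad W=DJ^2/2=32\kappa^{69}\le\tau/2 .$$

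Identify $U$ with $\mathbb F_q\times\mathbb F_q$. For each descriptor $\omega$ and live position $m$ with key $x$, encode $(\omega,m,x)$ by $D$ bits. Read these bits as the coefficients of a polynomial of degree less than $D$. The graph of this polynomial is the *block* $B(\omega,m)\subseteq U$. A block has $q$ slots, and two blocks share fewer than $D$ slots. Given a polynomial, we can check efficiently whether it defines a block.

For $X\subseteq U$, define the counts $c_\omega(X)_m=\max\{|X\cap B(\omega,m)|-\tau,\,0\}$ and put

$$\Delta(X)=\sum_\omega\Big(|c_\omega(X)|-g_\omega(c_\omega(X))\Big),\qquad h(X)=|X|-\Big(1-\frac1\kappa\Big)\Delta(X).$$

A block is *active* for $X$ if it contains more than $\tau$ slots of $X$, and *heavy* if it contains more than $\tau/2$.

**Lemma 4.** *The function $h$ is submodular. For any family of at most $J$ blocks, at most $W$ slots lie on two or more of them, and $\sum_B|X\cap B|\le|X|+W$ for every $X$. If $|X|\le2N$, then*

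*(i) fewer than $J$ blocks are heavy for $X$;*

*(ii) $\sum_\omega|c_\omega(X)|\le|X|$ and $|X|/\kappa\le h(X)\le|X|$;*

*(iii) $h(X)\ge h(S)-W$ for every $S\subseteq X$.*

Because blocks overlap, $h$ need not be monotone. With the convention that an empty minimum is $+\infty$, we define

$$f(S)=\min\Big\{k,\ \min_{S\subseteq X\subseteq U,\ |X|\le2N}h(X)\Big\}. \tag{4}$$

**Lemma 5.** *The function $f$ is monotone, submodular and computable in polynomial time, and $0\le f(S)\le\min\{k,|S|\}$.*

### 3.4 The Calendars

Algorithm 1 samples the pairs in Theorem 1.

> **Algorithm 1: SampleCalendars($j$)**
>
> 1. Draw $s_1,\dots,s_j$ uniformly from $\{0,1\}^\kappa$, and define $I_1,\dots,I_j$ by (2).
> 2. Define $\omega$ on $E_1,\dots,E_j$ by (1).
> 3. For each $m\in I_{j-1}$, draw a uniform key $x_m$ and set $\omega_m=\mathrm{Lock}(1,x_m)$.
> 4. Return $P_j=\bigcup_{m\in I_{j-1}}B(\omega,m)$ and $C_j=\bigcup_{m\in I_j}B(\omega,m)$.

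*Proof of Theorem 1.* Lemma 5 gives the claims about $f$. Clearly $C_j\subseteq P_j$ and $|P_j|\le\kappa Mq=\kappa k$. The sampled descriptor has depth exactly $j$, because for $j<L$ the positions of $E_{j+1}=I_{j-1}\setminus I_j$ are live.

(a) Both $C_j$ and $P_{j+1}$ equal $\bigcup_{m\in I_j}B(\omega,m)$. They are obtained by the same efficient procedure from three ingredients: the seeds $s_1,\dots,s_j$, the keys of the positions in $I_j$, and the strings $(\omega_m)_{m\in E_{j+1}}$. The first two ingredients have the same distribution in both cases, and the third is independent of them.

For $C_j$, the third ingredient consists of strings $\mathrm{Lock}(1,x_m)$ with independent uniform $x_m$. These keys are used nowhere else, since their blocks are not among those forming $C_j$. For $P_{j+1}$, it consists of the strings $\mathrm{Lock}(0,\mathrm{Gen}_{j+1}(s_{j+1})_m)$, and $s_{j+1}$ is used nowhere else in forming $P_{j+1}$.

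Each of these two lists is indistinguishable from a list of strings $\mathrm{Lock}(0,x_m)$ with independent uniform $x_m$. For the first list this follows by changing one lock at a time, and for the second by pseudorandomness. Hence $C_j\approx P_{j+1}$.

(b) The set $P_1$ is a union of $\kappa M$ blocks. Any other block meets it in at most $D\kappa M\le\tau$ slots, and so is inactive. Let $S\subseteq P_1$ and $c=c_\omega(S)$. Then $|S|-|c|\le\kappa M\tau=t$, and $|c|\le|S|$ by Lemma 4(ii). Since $|S|\le N$, Lemma 1(iv) gives

$$f(S)\le h(S)\le(|S|-|c|)+\frac{|c|}{\kappa}+g_\omega(c)\le2t+\frac{|S|}{\kappa}+2\kappa^{-1/12}\sqrt{k|S|}.$$

Finally, $|S|\le\kappa k$ implies $|S|/\kappa\le\kappa^{-1/2}\sqrt{k|S|}$.

(c) The set $C_L$ is a union of $M\le J$ blocks, so $k-W\le|C_L|\le k$. As in (b), no other block is active. The vector $c=c_\omega(C_L)$ is supported on $I_L$ and has $|c|\le k$. Lemma 1(i) and (iii) give $g_\omega(c)=|c|$, so $h(C_L)=|C_L|$. By Lemma 4(iii), $f(C_L)\ge k-2W\ge k/2$. ∎

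The chain already has a consequence that involves no payments.

**Corollary 1.** *Assume OWP. Consider a polynomial-size randomized algorithm that, given $T\subseteq U$, outputs at most $k$ elements of $T$. If the expected $f$-value of its output is nondecreasing in $T$, then for all large $L$ it attains at most an $8\kappa^{-1/12}$ fraction of the optimum on some $T$.*

*Proof.* Along the chain, the expected value can rise only by negligible amounts. By (b), its average on $C_L$ is therefore at most $4\kappa^{-1/12}k$. By (c), the optimum on $C_L$ is at least $k/2$. ∎

## 4 Offline Mechanisms for Arbitrary Calendars

We now turn the chain into a market. Let

$$\delta=\kappa^{-1/18},\qquad n=\kappa^2,\qquad G=2\delta nk,\qquad R(\vec y)=\sum_{i=1}^n f(y_i).$$

So each user has her own task, and every task has the revenue function $f$. Each user independently falls into one of three classes.

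| Class | Probability | Type |
|---|---|---|
| good | $\delta$ | $(2,C_L)$ |
| bridge | $\delta^2$ | $(1,P_j)$ or $(1,C_j)$, chosen by a fair coin, for a random $j$ |
| decoy | $1-\delta-\delta^2$ | $(1,P_1)$ |

Any efficiently samplable distribution of $j$ with full support on $\{1,\dots,L\}$ will do. No user is dominant: $\Lambda\le k$, and a whole calendar costs at most $\kappa k=o(G)$.

**Theorem 2.** *Assume OWP. For this revenue and prior, $\mathbb E[\mathrm{OPT}]\ge\delta nk/4$. Every admissible polynomial-size mechanism satisfies, for all sufficiently large $L$ divisible by $18$,*

$$\mathbb E[R(\vec y)]\le40\,H^{-1/2592}\cdot\mathbb E[\mathrm{OPT}].$$

The idea is that whatever the mechanism buys from a good user, it must pay as rent to every decoy, and there are too many decoys.

*Proof.* The budget covers the whole calendars of $\delta n$ good users, each worth at least $k/2$. The number $Z$ of good users has mean $\delta n$ and variance at most $\delta n$. Hence $\mathbb E\min\{Z,\delta n\}\ge\delta n-\sqrt{\delta n}\ge\delta n/2$, which gives the bound on $\mathbb E[\mathrm{OPT}]$.

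Fix an admissible polynomial-size mechanism. For a random calendar $T$, let $u(T)$ be the truthful interim utility of type $(1,T)$, averaged over $T$ and over the $n$ users. Let $\bar x$ be the interim number of slots scheduled for type $(2,C_L)$, averaged in the same way.

A user of type $(1,C_L)$ can bid $(2,C_L)$. She then obtains the utility of that type, which is nonnegative by IR, plus one unit per scheduled slot. Therefore

$$u(C_L)\ge\bar x. \tag{5}$$

A user of type $(1,P_j)$ can bid $(1,C_j)$, and she can carry out any resulting schedule. Both types lie in the support of the prior, so

$$u(P_j)\ge u(C_j)\qquad(1\le j\le L). \tag{6}$$

Next consider the following test on a calendar $T$. Choose a random user $i$, give her the bid $(1,T)$, and sample the other bids from the prior. Run the mechanism and output $p_i-|y_i|$. The test has polynomial size, and its output lies in $[-H,G]$, a range of polynomial length. By Theorem 1(a), for large $L$,

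$$u(C_j)\ge u(P_{j+1})-1/L\qquad(1\le j<L). \tag{7}$$

Combining (5)–(7) gives $u(P_1)\ge\bar x-1$.

Each user is a decoy with probability at least $1/2$. Payments are nonnegative, and a user's payment is at least her utility. Budget feasibility thus gives $G\ge\frac n2u(P_1)$, and so

$$\bar x\le4\delta k+1. \tag{8}$$

We bound the expected revenue class by class. Since $f(S)\le|S|$, the good users contribute at most $\delta n\bar x\le\delta n(4\delta k+1)$. Since $f\le k$, the bridge users contribute at most $\delta^2nk$.

All costs are at least $1$, so IR and budget feasibility give $\sum_i\mathbb E|y_i|\le G$. By Theorem 1(b) and the Cauchy–Schwarz inequality, the decoys contribute at most

$$\frac{2nk}{\kappa}+3\kappa^{-1/12}\sqrt{nkG}=\frac{2nk}{\kappa}+3\sqrt2\,\delta^2nk,$$

where we used $\kappa^{-1/12}\delta^{1/2}=\delta^2$.

The total is $(5+3\sqrt2+o(1))\delta^2nk\le10\delta^2nk\le40\delta\,\mathbb E[\mathrm{OPT}]$, and $\delta=H^{-1/2592}$. ∎

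**Approximate truthfulness.** Suppose truthful bidding only guarantees $99\%$ of the interim utility of each deviation. Then (5) and (6) each lose a factor $0.99$, and (8) is weakened by a factor $0.99^{-(L+1)}=O(\kappa^{0.015})$. The loss is still $\Omega(\kappa^{1/25})$.

**Scope.** The theorem concerns mechanisms whose bids are costs and calendars. By the revelation principle, it also covers efficient protocols with a Bayes–Nash equilibrium whose strategies are efficiently computable from the type, under the same IR and budget conditions. It does not cover protocols that rely on users to solve hard optimization problems. Nor does it cover weaker notions of truthfulness that disregard deviations which are hard to find.

## 5 Online Mechanisms for Structured Calendars

We now show what remains possible. Users arrive in uniformly random order, $n$ is known, and each decision is final. Suppose that the calendar of user $i$ belongs to a public family $\mathcal F_i$. For example, $\mathcal F_i$ may be the family of all time windows.

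For a set $A$ of scheduled pairs and a set $S$ of slots of the current user, let $R(S\mid A)$ be the marginal revenue of scheduling her in $S$.

> **Algorithm 2: An Online Menu Mechanism**
>
> 1. Draw $\xi$ from the binomial distribution $B(n,1/2)$. Record the first $\xi$ bids and reject these users.
> 2. Let $V$ be the revenue found by the algorithm of [3] on the recorded bids with budget $G$. If $V=0$, reject everyone. Otherwise set $\eta=10G/V$, $G'=G$ and $A=\emptyset$.
> 3. When a later user $i$ arrives, order each $F\in\mathcal F_i$ greedily for $R(\cdot\mid A)$. Her *menu* consists of all prefixes of these orders, including $\emptyset$. The price of a menu entry $S$ is $p(S)=\min\{G',\eta R(S\mid A)\}$.
> 4. Among the entries inside her reported calendar, let $y_i$ maximize $p(S)-d_i|S|$ for her reported cost. Set $p_i=p(y_i)$, subtract it from $G'$, and add her schedule to $A$.

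**Theorem 3.** *For every monotone submodular revenue, Algorithm 2 is universally truthful in cost and calendar, and always satisfies IR and the budget. It runs in time polynomial in the input size and $\max_i|\mathcal F_i|$. If $\Lambda\le\mathrm{OPT}/150$, its expected revenue under random arrivals is at least $\mathrm{OPT}/80$.*

*Proof.* A rejected user receives nothing whatever she bids. For any other user, the menu and prices do not depend on her bid, and a truthful bid selects her best entry among those she can carry out. The empty entry gives IR, and the cap $G'$ enforces the budget. The running time is immediate.

Fix an optimal schedule $(O_i)$, and let $w_i$ be the marginal revenue of $O_i$ given $O_1,\dots,O_{i-1}$. Then $w_i\le\Lambda$ and $\sum_iw_i=\mathrm{OPT}$. Each user is recorded independently with probability $1/2$. By Chebyshev's inequality, with probability at least $1-9\Lambda/\mathrm{OPT}\ge0.94$, the recorded users and the later users each have total weight at least $\mathrm{OPT}/3$.

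Assume this happens, and let $O'$ be the part of the optimal schedule that belongs to the later users. Submodularity gives $R(O')\ge\mathrm{OPT}/3$ and $\mathrm{OPT}/5\le V\le\mathrm{OPT}$. Below, $A$ and $G'$ denote final values.

*Case 1: $G'<\eta\Lambda$.* The total payment $G-G'$ is at most $\eta R(A)$. Hence $R(A)\ge V/10-\Lambda\ge\mathrm{OPT}/75$.

*Case 2: $G'\ge\eta\Lambda$.* The cap never lowers the price of an entry inside a user's calendar. Let $A_i$ be the schedule when user $i$ arrives. Her menu contains the greedy prefix of $T_i$ of length $|O_i|$, so

$$\eta R(y_i\mid A_i)\ \ge\ \tfrac{\eta}{2}R(O_i\mid A_i)-d_i|O_i|\ \ge\ \tfrac{\eta}{2}R(O_i\mid A)-d_i|O_i|.$$

Summing over the later users gives $R(A)\ge\frac12\big(R(O')-R(A)\big)-V/10$. Thus $R(A)\ge\mathrm{OPT}/9-\mathrm{OPT}/15\ge\mathrm{OPT}/75$.

The expected revenue is at least $0.94\,\mathrm{OPT}/75\ge\mathrm{OPT}/80$. ∎

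There are only $O(H^2)$ windows. So, under the stated bound on $\Lambda$, Theorem 3 efficiently handles strategic windows online, a question left open in [1].

It also shows that each hypothesis of Theorem 2 is needed. On the prior of Sec. 4 we have $\Lambda\le k$. The instances with $\Lambda>\mathrm{OPT}/150$ therefore contribute at most $150k=o(\mathbb E[\mathrm{OPT}])$, and a constant ratio is attainable in each of the following cases.

- *Public calendars.* Take $\mathcal F_i=\{T_i\}$.
- *Unrestricted time.* Take $\mathcal F_i=2^U$.
- *Public costs.* Run the algorithm of [3] and pay each user exactly her cost. No report gives positive utility, so truthful reporting is optimal.

## 6 Related Work

Singer [2] introduced budget-feasible mechanisms and achieved a constant ratio for submodular revenue when each seller has one item. Chan and Chen [9] studied sellers with several units, proved a logarithmic lower bound caused by a monopolist, and listed private supply as an open direction.

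The closest work is that of Neogi, Pashkovich and Swamy [4]. They allow arbitrary private cost functions, which can encode calendars, and their lower bounds also come from a monopolist. Our bound has a different source, since it holds when every user is negligible. It shows that, under OWP, the demand oracle in their mechanism for submodular revenue cannot be replaced by polynomial-time computation. Algorithm 2 follows the sample-and-price scheme used in [1], [4] and [10]. Its additional ingredient is the bid-independent greedy menu.

Gaps between efficient algorithms and efficient truthful mechanisms are known for public projects [11] and combinatorial auctions [12], [13], [14]. There, the hard submodular function is a bidder's private valuation, and truthfulness is required without a prior. Here the function is fixed and public, preferences are linear on the calendar, and truthfulness is only Bayesian.

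For welfare maximization, Bayesian truthfulness can be obtained from any algorithm in time polynomial in the number of types [15]. Gergatsouli, Lucier and Tzamos [16] show that this dependence is unavoidable for black-box reductions. Pass and Seth [17] use one-way functions to rule out black-box transformations to dominant-strategy mechanisms. Theorem 2 instead concerns all efficient mechanisms for one explicit problem.

Our construction borrows three ideas.

- Dughmi and Vondrák [13] amplify a symmetry gap along repeated bisections, using the function $1-(1-a)(1-b)$. Lemma 1 is an explicit, smoothed form of that idea.
- Dobzinski and Vondrák [14], [18] use list decoding to evaluate a function with a hidden partition, as we do in Lemma 3.
- Balcan and Harvey [19] place superpolynomially many nearly disjoint sets of low value in one submodular function, which inspired Sec. 3.3.

The new steps are the seeds, which let a sub-calendar forget its origin, and the efficiently computable embedding of all descriptors in a single function. Together they allow the function and the prior to be fixed and public.

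## 7 Conclusion

Assuming one-way permutations, the ability to hide time slots makes truthful budgeted scheduling polynomially inapproximable for submodular revenue. This holds with a known prior, a public revenue function and no dominant user. Time windows avoid the obstruction in markets without a dominant user, even online. We leave open the best exponent, and whether a worst-case assumption such as $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ suffices.

## References

[1] K. Han, C. Zhang, and J. Luo, "Truthful Scheduling Mechanisms for Powering Mobile Crowdsensing," arXiv:1308.4501, 2013.

[2] Y. Singer, "Budget Feasible Mechanisms," in *Proc. FOCS*, 2010.

[3] M. Sviridenko, "A Note on Maximizing a Submodular Set Function Subject to a Knapsack Constraint," *Operations Research Letters*, vol. 32, 2004.

[4] R. Neogi, K. Pashkovich, and C. Swamy, "Multidimensional Budget-Feasible Mechanism Design," arXiv:2508.09367, 2025.

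[5] O. Goldreich, *Foundations of Cryptography: Basic Tools*. Cambridge University Press, 2001.

[6] V. Guruswami and M. Sudan, "Improved Decoding of Reed–Solomon and Algebraic-Geometry Codes," *IEEE Trans. Information Theory*, vol. 45, 1999.

[7] M. Grötschel, L. Lovász, and A. Schrijver, "The Ellipsoid Method and Its Consequences in Combinatorial Optimization," *Combinatorica*, vol. 1, 1981.

[8] G. Nemhauser, L. Wolsey, and M. Fisher, "An Analysis of Approximations for Maximizing Submodular Set Functions—I," *Mathematical Programming*, vol. 14, 1978.

[9] H. Chan and J. Chen, "Truthful Multi-unit Procurements with Budgets," arXiv:1409.7595, 2014.

[10] X. Bei, N. Chen, N. Gravin, and P. Lu, "Budget Feasible Mechanism Design: From Prior-Free to Bayesian," in *Proc. STOC*, 2012.

[11] C. Papadimitriou, M. Schapira, and Y. Singer, "On the Hardness of Being Truthful," in *Proc. FOCS*, 2008.

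[12] S. Dobzinski, "An Impossibility Result for Truthful Combinatorial Auctions with Submodular Valuations," in *Proc. STOC*, 2011.

[13] S. Dughmi and J. Vondrák, "Limitations of Randomized Mechanisms for Combinatorial Auctions," in *Proc. FOCS*, 2011.

[14] S. Dobzinski and J. Vondrák, "The Computational Complexity of Truthfulness in Combinatorial Auctions," in *Proc. EC*, 2012.

[15] S. Dughmi, J. Hartline, R. Kleinberg, and R. Niazadeh, "Bernoulli Factories and Black-Box Reductions in Mechanism Design," in *Proc. STOC*, 2017.

[16] E. Gergatsouli, B. Lucier, and C. Tzamos, "The Complexity of Black-Box Mechanism Design with Priors," in *Proc. EC*, 2019.

[17] R. Pass and K. Seth, "On the Impossibility of Black-Box Transformations in Mechanism Design," in *Proc. SAGT*, 2014.

[18] S. Dobzinski and J. Vondrák, "From Query Complexity to Computational Complexity," in *Proc. STOC*, 2012.

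[19] M.-F. Balcan and N. Harvey, "Learning Submodular Functions," in *Proc. STOC*, 2011.

## Appendix

**Proof of Lemma 1.** Write $x_+=\max\{x,0\}$. For an integer $Y\ge1$, let

$$\Omega_Y=\{(a,b)\in\mathbb R_{\ge0}^2:\ \max\{a,b\}\le t+Y,\ a+b\le t+2Y\}.$$

On $\Omega_Y$ define

$$\Gamma_Y(a,b)=a+b-\frac{(a+b-t)_+^2-(|a-b|-t)_+^2}{4Y},$$

and put $\Gamma_Y=t+Y$ on the rest of the quadrant. Also put $\Gamma_0(a,b)=\min\{a+b,t\}$.

We first check that $\Gamma_Y$ is diminishing. This is clear for $Y=0$, so let $Y\ge1$. Where $a-b\ge t$, the formula equals $a+b-b(a-t)/Y$, which is $t+Y$ when $a=t+Y$. The case $b-a\ge t$ is symmetric. Where $|a-b|\le t$, it equals $a+b-(a+b-t)_+^2/(4Y)$, which is $t+Y$ when $a+b=t+2Y$. So $\Gamma_Y$ is continuous. Inside $\Omega_Y$,

$$\frac{\partial\Gamma_Y}{\partial a}=\begin{cases}1-b/Y,& a-b\ge t,\\ 1-(a+b-t)_+/(2Y),& |a-b|\le t,\\ 1-(b-t)/Y,& b-a\ge t.\end{cases}$$

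These expressions agree on their common boundaries. Each lies in $[0,1]$ on its region and is nonincreasing in $a$ and $b$. The set $\Omega_Y$ is downward closed, and the derivative is $0$ outside it. Integrating, and using symmetry, shows that $\Gamma_Y$ is diminishing.

Let $V_Y$ be uniform on $[0,2Y]$. For $0\le v\le2Y$ and $Y\ge1$, we have $\mathbb E\min\{v,V_Y\}=v-v^2/(4Y)$. The formulas above therefore give, for all $Y\ge0$,

$$\Gamma_Y(a,0)=\min\{a,t+Y\},\qquad \Gamma_Y(a,b)\le\min\{a+b,t+Y\}, \tag{9}$$

$$\Gamma_Y(a,b)=\mathbb E\min\{a+b,\,t+V_Y\}\quad\text{if }|a-b|\le t. \tag{10}$$

Define a Markov chain backwards from $Y_L=k$. Given $Y_j$, draw $V_{Y_j}$, and round it randomly to an adjacent integer $Y_{j-1}$ without changing its mean. Set

$$\varphi_j(a)=\mathbb E\min\{a,t+Y_j\},\qquad\psi_j(a,b)=\mathbb E\,\Gamma_{Y_j}(a,b).$$

These functions are diminishing. The chain has $L$ steps, states in $\{0,\dots,\kappa k\}$, and transition probabilities that are multiples of $1/(4Y)$ from state $Y\ge1$. Its distributions can thus be computed exactly in polynomial time.

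Property (i) follows from (9), and (iii) is immediate. For integer $a+b$, the map $v\mapsto\min\{a+b,t+v\}$ is linear between consecutive integers. The rounding therefore preserves the expectation in (10), which proves (ii).

For (iv), concavity of the square root gives

$$\mathbb E\big[\sqrt{Y_{j-1}}\mid Y_j\big]\le\mathbb E\big[\sqrt{V_{Y_j}}\mid Y_j\big]=\rho\sqrt{Y_j},\qquad\rho=\frac{2\sqrt2}{3}.$$

Since $\rho^{12}=(8/9)^6<1/2$, we get $\mathbb E\sqrt{Y_1}\le\rho^{L-1}\sqrt k\le2\kappa^{-1/12}\sqrt k$. By (9), $\Gamma_Y(a,b)\le t+\sqrt{(a+b)Y}$, and (iv) follows. ∎

**Proof of Lemma 2.** We concatenate a Reed–Solomon code with a Hadamard code. Let $\mathbb K$ be the field of size $\kappa^{10}$, with its elements viewed as bit vectors, and identify $[M]$ with $\mathbb K^2$. Let $Q_s$ be the polynomial of degree less than $\kappa$ whose coefficients are the bits of $s$. Set $\mathrm{Enc}(s)_{(\alpha,v)}=\langle Q_s(\alpha),v\rangle\bmod2$.

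Put $\theta=1/(2\kappa^2)$ and $\hat\xi_\alpha(\beta)=|\mathbb K|^{-1}\sum_v(-1)^{\langle\beta,v\rangle}\xi_{(\alpha,v)}$. By Parseval's identity, at most $4|\mathbb K|/\theta^2$ points $(\alpha,\beta)$ satisfy $|\hat\xi_\alpha(\beta)|\ge\theta/2$. We compute these points.

If $s$ satisfies the inequality in the lemma, then the average of $|\hat\xi_\alpha(Q_s(\alpha))|$ over $\alpha$ exceeds $\theta$. Each term is at most $1$, so $Q_s$ passes through at least $\theta|\mathbb K|/2$ of the computed points. This number exceeds $\sqrt{4\kappa|\mathbb K|/\theta^2}$, because $|\mathbb K|>256\kappa^9$. The algorithm of [6] therefore lists $Q_s$. ∎

**Proof of Lemma 3.** We try to find the seeds in order. To find $s_l$, apply Lemma 2 to

$$\xi_r=\frac1{2\kappa q}\sum_z(-1)^{z_l}c_{(r,z)}\in[-1,1],$$

and test each candidate against (1). Stop at the first failure, or after $L$ seeds. If $\ell$ seeds have been found, output the value of (3) as though the depth were $\ell$.

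Let $j$ be the true depth. Then $\ell\le j$, and the output is correct if $\ell=j$. Suppose $\ell<j$. The vector $c$ is supported on $I_{j-1}\subseteq I_\ell$, so the output is $\varphi_\ell(|c|)$, by Lemma 1(i) or by definition when $\ell=0$.

The seed $s_{\ell+1}$ exists but was not listed. Its correlation with the corresponding $\xi$ is

$$\frac{c(I_{\ell+1})-c(I_\ell\setminus I_{\ell+1})}{2\kappa q}.$$

Lemma 2 therefore implies

$$|c(I_{\ell+1})-c(I_\ell\setminus I_{\ell+1})|\le Mq/\kappa=t. \tag{11}$$

If $j=\ell+1$, Lemma 1(ii) gives $g_\omega(c)=\varphi_\ell(|c|)$. If $j>\ell+1$, then $c$ is supported on $I_{\ell+1}$, and (11) says that $|c|\le t$. In that case Lemma 1(ii) and (iii) give $g_\omega(c)=|c|=\varphi_\ell(|c|)$. The output is correct in both cases. ∎

**Proof of Lemma 4.** The function $c\mapsto|c|-g_\omega(c)$ vanishes at $0$, and its increments lie in $[0,1]$ and are nondecreasing in $c$.

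Let $X\subseteq X'$ and $e\notin X'$. Adding $e$ to $X$ raises by one the counts of those blocks through $e$ that already contain at least $\tau$ slots of $X$. Adding $e$ to $X'$ raises a superset of these counts, starting from a vector that is at least as large. Each term of $\Delta$ thus increases at least as much at $X'$ as at $X$. So $\Delta$ is supermodular and $h$ is submodular.

Take at most $J$ blocks, and let $\mu(e)$ be the number of them that contain $e$. Then

$$\sum_e(\mu(e)-1)_+\le\sum_e\binom{\mu(e)}2\le D\binom J2\le W.$$

This proves both claims about such families. Now let $|X|\le2N$.

(i) If $J$ blocks were heavy, we would have $4N=J\tau/2<|X|+W\le2N+W$, which is false.

(ii) If no block is active, the total count is $0$. Otherwise, by (i), it is at most $|X|+W-\tau\le|X|$. Hence $0\le\Delta(X)\le|X|$, which gives the bounds on $h$.

(iii) The difference $\Delta(X)-\Delta(S)$ is at most the increase in the total count. That increase is at most $\sum_B|B\cap(X\setminus S)|\le|X\setminus S|+W$, where the sum is over the blocks active for $X$. So $h(X)-h(S)\ge-W$. ∎

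**Proof of Lemma 5.** Monotonicity is immediate from (4). The bounds $0\le f(S)\le\min\{k,|S|\}$ follow from Lemma 4(ii).

*Submodularity.* Take sets $S$ and $S'$. If $f(S)=k$ or $f(S')=k$, the submodular inequality follows from monotonicity and $f\le k$. Otherwise, let $X$ and $X'$ attain the inner minima in (4). Both have $h$-value below $k$, so by Lemma 4(ii) both have fewer than $N$ slots. Hence $|X\cup X'|\le2N$, and

$$f(S)+f(S')=h(X)+h(X')\ge h(X\cup X')+h(X\cap X')\ge f(S\cup S')+f(S\cap S').$$

*Evaluation.* If $|S|\ge N$, then $f(S)=k$ by Lemma 4(ii). Suppose $|S|<N$. Since $\tau/2>\sqrt{DN}=\kappa^{58}$, the algorithm of [6] finds the list $\mathcal B$ of all blocks that are heavy for $S$, together with their descriptors and positions. Let $Z$ be the set of slots that lie on at least two blocks of $\mathcal B$. By Lemma 4, $|Z|\le W$.

Define $h_{\mathcal B}$ in the same way as $h$, but with the counts of all blocks outside $\mathcal B$ set to zero. Then $h_{\mathcal B}\ge h$. The function $h_{\mathcal B}$ is submodular by the argument of Lemma 4, and it is computable in polynomial time by Lemma 3. We claim that

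$$\min_{S\subseteq X,\ |X|\le2N}h(X)=\min_{S\subseteq X\subseteq S\cup Z}h_{\mathcal B}(X). \tag{12}$$

The left side is at most the right side, because $h\le h_{\mathcal B}$ and $|S\cup Z|\le2N$.

For the converse, let $X$ be an inclusion-minimal minimizer on the left. Every $e\in X\setminus S$ satisfies $h(X\setminus\{e\})>h(X)$, so removing $e$ lowers $\Delta$ by more than $1$. Hence $e$ lies on at least two blocks that are active for $X$. By Lemma 4, $|X\setminus S|\le W\le\tau/2$.

Every block that is active for $X$ is therefore heavy for $S$, and so belongs to $\mathcal B$. It follows that $X\subseteq S\cup Z$ and $h_{\mathcal B}(X)=h(X)$, which proves (12).

The right side of (12) is a submodular minimization over the subsets of $Z\setminus S$, which takes polynomial time by [7]. ∎
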